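\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\w}{\mathbf w}
\newcommand{\hw}{\widehat{\mathbf w}}
\newcommand{\q}{\mathbf q}
\newcommand{\z}{\mathbf z}
\newcommand{\p}{\mathbf p}
\newcommand{\s}{\mathbf s}
\newcommand{\y}{\mathbf y}
\newcommand{\bv}{\mathbf v}
\newcommand{\bl}{\bm\ell}
\newcommand{\bt}{\bm\tau}
\newcommand{\zero}{\mathbf 0}
\newcommand{\Reg}{R^c_{\rm track}(T,K)}

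\title{Minimax Cost-Sensitive Tracking Regret\\ for Online Portfolio Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, including the leading constant, the minimax tracking
regret of aggregating $n$ trading experts under proportional transaction costs.
For a loss of range $L$ and a cost rate $c$, it is asymptotically the minimax
regret of the classical cost-free experts problem multiplied by $L+2c$ when
there are at least three assets, and by $\sqrt{L(L+4c)}$ when there are two.
This holds whenever the horizon $T$ and the switching budget $K$ satisfy
$(K+1)\log n=o(T)$. With three or more assets it extends to arbitrary bounded
time-varying rates. Moreover, we show that one extra reweighting step in Fixed
Share deletes the leading turnover term from the finite-horizon bound of Liu
and Hsieh (2026), for every choice of parameters. A second efficient rule
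attains the minimax constant as $n$ grows.
\end{abstract}

\section{Introduction}

An investor who spreads capital over several trading strategies trades for two
reasons: the strategies rebalance, and capital moves from one strategy to
another. A benchmark that follows the best strategy pays only for the first
kind of trade. It is therefore natural to bound the second kind separately and
add its cost to the regret. However, the two kinds of trade are executed
together, and a position that a strategy is selling anyway can be reallocated
at no further charge. How much regret do transaction costs really force on the
investor?

\citet{liu2026} study this setting for experts defined by estimation windows.
Their main theorem bounds the cost-sensitive tracking regret by the regret on
turnover-inclusive expert losses plus the cost-weighted variation of the
aggregation weights. They show that the coefficient of the second term is sharp
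over all aggregation rules, and they evaluate both terms for Fixed Share
\citep{herbster1998}. Their result leaves open whether a well-chosen rule has
to pay the second term, and what the best attainable regret is.

Similar decompositions are standard in online learning with movement costs.
\citet{blum2000} combine online algorithms by experts methods, and
\citet{zhang2021} add each expert's movement to its loss.
\citet{buchbinder2016} use a shifted entropy to control drifting regret and
movement without a logarithm of the horizon. \citet{daniely2019} obtain
guarantees on all time intervals, and \citet{jacobsen2026} do so for
time-varying rates. The latter also obtain a square-root dependence on large
rates by freezing the decision over blocks of periods, although a frozen
portfolio need not be a mixture of the current advice. These results determine
the regret at best up to constant or logarithmic factors.

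Exact constants have been studied in neighboring models. Without costs, see
\citet{cover1967}, \citet{cesa2006} and \citet{drenska2020}.
\citet{kusuoka1995} shows that small proportional costs act on option
replication prices as an increase in volatility, and \citet{bank2017} treat
several assets. For one-dimensional online linear optimization,
\citet{zhang2022} derive such an adjustment in a formal continuous-time limit,
and prove a discrete bound with a larger constant. \citet{azimzadeh2026} find
continuum limits when the learner follows a single expert and the adversary
observes that choice; a fixed positive cost then makes the regret linear. None
of these works covers experts that themselves trade.

Our main contribution is to solve the regret minimization problem of
\citet{liu2026} to leading order. Let $V^\circ$ be the minimax tracking regret
for $n$ experts with losses in $[0,1]$ and no costs. For $m$ assets, a loss of
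range $L$ and a constant rate $c$, we prove that the cost-sensitive minimax
regret $V$ satisfies
\[
\frac{V}{V^\circ}\longrightarrow
\begin{cases}
L+2c, & m\ge3,\\
\sqrt{L(L+4c)}, & m=2,
\end{cases}
\qquad\text{as }\ \frac{(K+1)\log n}{T}\to0 .
\]
The number of experts and the switching budget may be fixed or growing. The
factor $L+2c$ is the range of the experts' own turnover-inclusive losses, so
reallocating among experts adds nothing to the worst case at leading order.
All our upper bounds come from one finite-horizon inequality, which treats the
two kinds of trade jointly and replaces the decomposition above.

\section{Problem Formulation}

We use the model of \citet{liu2026}. There are $m\ge2$ assets, and
$\mathcal W$ is the probability simplex in $\R^m$. The loss
$\ell:\mathcal W\times\mathcal Y\to[a,b]$ is convex in the portfolio, and
$L:=b-a>0$. For a vector $\z$, write $\osc(\z):=\max_jz_j-\min_jz_j$.
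Inequalities between vectors or arrays are entrywise.

\subsection{Experts and Aggregation}

Let $\mathcal N$ be a set of $n\ge2$ experts, and let $\Delta_n$ be the simplex
over $\mathcal N$. In period $t=1,\dots,T$, the algorithm observes the rate
$c(t)\in[0,\bar c]$ and the advice $\w_j(t)\in\mathcal W$ of every expert. It
chooses $\q(t)\in\Delta_n$, holds $\hw(t):=\sum_jq_j(t)\w_j(t)$, and then
observes the outcome $\y(t)\in\mathcal Y$. All portfolios start from
$\w_j(0)=\hw(0)=\w_0$. The advice is arbitrary, so it includes sliding-window
mean-variance portfolios. Define $\bl(t),\bt(t)\in\R^n$ by
\[
\ell_j(t):=\ell(\w_j(t),\y(t)),\qquad
\tau_j(t):=c(t)\|\w_j(t)-\w_j(t-1)\|_1,
\]
and put $\tilde\ell_j(t):=\ell_j(t)+\tau_j(t)$. Let $\widehat\ell(t)$ and
$\widehat\tau(t)$ be the loss and turnover cost of $\hw(t)$. Note that $\bt(t)$
is known when $\q(t)$ is chosen. By convention, $c(T+1)=0$, so all turnover
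costs vanish at time $T+1$.

\subsection{Tracking Regret}

Let $\mathcal J_{T,K}$ be the set of sequences $\mathbf j\in\mathcal N^T$ with
$j_t\ne j_{t+1}$ for at most $K$ values of $t$.

\begin{definition}
For $0\le K\le T-1$, the \emph{cost-sensitive tracking regret} is
\[
\Reg:=\sum_{t=1}^T\bigl[\widehat\ell(t)+\widehat\tau(t)\bigr]-\ell^*,
\qquad
\ell^*:=\min_{\mathbf j\in\mathcal J_{T,K}}\sum_{t=1}^T\tilde\ell_{j_t}(t).
\]
\end{definition}

For Fixed Share with learning rate $\eta>0$ and mixing parameter
$\alpha\in[0,1)$, Theorem~3.1 and Corollary~3.4 of \citet{liu2026} give
\begin{equation}\label{eq:LH}
\begin{split}
\Reg\le{}&\frac{\mathcal C}{\eta}+\frac\eta8\sum_{t=1}^T(L+2c(t))^2\\
&+\eta\sum_{t=2}^Tc(t)\bigl(L+2c(t-1)\bigr)
+2\alpha\Bigl(1-\frac1n\Bigr)\sum_{t=1}^Tc(t).
\end{split}
\end{equation}
Here
$\mathcal C:=(K+1)\log n+K\log\frac1\alpha+(T-K-1)\log\frac1{1-\alpha}$,
with $0\cdot\infty:=0$.

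\subsection{Minimax Regret Problem}

\begin{problem}[Cost-Sensitive Minimax Regret]
Given $m,n,T,K,a,b$ and the rates $c(1),\dots,c(T)$, determine
\[
V:=\sup_{\ell}\ \inf_{\text{algorithms}}\ \sup_{\text{advice, outcomes}}\Reg,
\]
where $\ell$ ranges over convex losses with values in $[a,b]$.
\end{problem}

We compare $V$ with the minimax value $V^\circ$ of the classical game with the
same $n,T,K$. There, $\mathbf x(t)\in[0,1]^n$ is revealed after $\q(t)$ is
chosen, and the regret is
$\sum_t\q(t)^\top\mathbf x(t)-\min_{\mathbf j\in\mathcal J_{T,K}}\sum_tx_{j_t}(t)$.

\begin{definition}[Effective Range]
We distinguish two cases.

\emph{Case 1: $m\ge3$, with arbitrary rates.} Put $\sigma_t:=L+2c(t+1)$.

\emph{Case 2: $m=2$, with $c(t)=c$ for $1\le t\le T$.} Put
$\sigma_t:=\sqrt{L(L+4c)}$.

\noindent In both cases, $Q_T:=\sum_{t=1}^T\sigma_t^2$.
\end{definition}

The upper bounds proved for Case~1 do not use $m\ge3$. Hence they also apply to
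two assets with time-varying rates.

\section{Theoretical Results}

\subsection{Cost-Sensitive Regret Bounds}

A \emph{potential} is a convex differentiable function $\Phi:\R^n\to\R$ whose
gradient takes values in $\Delta_n$. It is nondecreasing and satisfies
$\Phi(\z+u\mathbf 1)=\Phi(\z)+u$. Let $\Phi_1,\dots,\Phi_{T+1}$ be potentials,
where for $t\le T$ the function $\Phi_t$ is known when $\q(t)$ is chosen. We
use the weights
\begin{equation}\label{eq:rule}
\q(t):=\nabla\Phi_t(\zero)\ \text{ in Case 1},\qquad
\q(t):=\frac12\int_{-1}^1\nabla\Phi_t(\theta\p(t))\,d\theta\ \text{ in Case 2},
\end{equation}
where $p_j(t):=c\,(w_{j,1}(t)-w_{j,2}(t))\in[-c,c]$. Let $\delta_t\in\R$ and
$\kappa_t\ge0$, which may depend on the history, satisfy
\begin{align}
\Phi_{t+1}(\z+\bt(t+1))&\le\Phi_t(\z-\bl(t))+\delta_t,\label{eq:drift}\\
\bigl(\nabla\Phi_t(\z)-\nabla\Phi_t(\z')\bigr)^\top\bv
&\le\kappa_t\osc(\z-\z')\osc(\bv).\label{eq:curv}
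\end{align}
Condition~\eqref{eq:drift} is required for $\|\z\|_\infty\le c(t+1)$.
Condition~\eqref{eq:curv} is required for all $\bv$ and all $\z,\z'$ of
oscillation at most $L+2\bar c$. Finally, put
\[
B_T:=\Phi_1(\bt(1))-\Phi_{T+1}(\zero)-\ell^* .
\]

\begin{theorem}[Joint Bound for Loss and Turnover]\label{thm:joint}
In both cases, the rule~\eqref{eq:rule} satisfies
\begin{equation}\label{eq:joint}
\Reg\le B_T+\sum_{t=1}^T\Bigl(\delta_t+\frac12\kappa_t\sigma_t^2\Bigr).
\end{equation}
In Case~1, more precisely, $\Reg\le B_T+\sum_{t=1}^TG_t$, where
\[
G_t:=\max_{\|\z\|_\infty\le c(t+1)}
\Bigl[\Phi_{t+1}(\z+\bt(t+1))-\Phi_t(\zero)-\q(t)^\top(\z-\bl(t))\Bigr].
\]
\end{theorem}

\begin{proof}
\emph{Case 1.} Take any $\q(0)\in\Delta_n$ and fix $0\le t<T$. Let
$\bm\xi\in\{\pm1\}^m$ be a sign vector of the trade $\hw(t+1)-\hw(t)$, and set
\[
z_j:=c(t+1)\,\bm\xi^\top\w_j(t),\qquad z_j':=c(t+1)\,\bm\xi^\top\w_j(t+1).
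\]
Then $\|\z\|_\infty\le c(t+1)$, $\z'\le\z+\bt(t+1)$, and
$\widehat\tau(t+1)=\q(t+1)^\top\z'-\q(t)^\top\z$. By convexity and
monotonicity,
\[
\Phi_{t+1}(\zero)+\q(t+1)^\top\z'\le\Phi_{t+1}(\z')\le\Phi_{t+1}(\z+\bt(t+1)).
\]
Hence
\begin{equation}\label{eq:step1}
\Phi_{t+1}(\zero)+\widehat\tau(t+1)\le\Phi_{t+1}(\z+\bt(t+1))-\q(t)^\top\z .
\end{equation}
This also holds for $t=T$ with $\z=\zero$. For $t=0$, the vector $\z$ is a
multiple of $\mathbf 1$, so the right side equals $\Phi_1(\bt(1))$. For
$t\ge1$, Jensen's inequality gives $\widehat\ell(t)\le\q(t)^\top\bl(t)$, and
\eqref{eq:step1} yields
\[
\widehat\ell(t)+\widehat\tau(t+1)+\Phi_{t+1}(\zero)-\Phi_t(\zero)\le G_t .
\]
Summing over $t$ proves $\Reg\le B_T+\sum_tG_t$. For any $\z$ in the definition
of $G_t$, the vector $\bv:=\z-\bl(t)$ has $\osc(\bv)\le\sigma_t$. By
\eqref{eq:drift} and \eqref{eq:curv}, the bracket in that definition is at most
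\[
\delta_t+\int_0^1\bigl(\nabla\Phi_t(u\bv)-\nabla\Phi_t(\zero)\bigr)^\top\bv\,du
\le\delta_t+\tfrac12\kappa_t\sigma_t^2 .
\]

\emph{Case 2.} Let $\widehat p(t):=\q(t)^\top\p(t)$. With two assets,
$\tau_j(t)=|p_j(t)-p_j(t-1)|$ and
$\widehat\tau(t)=|\widehat p(t)-\widehat p(t-1)|$ for $1\le t\le T$. Define
\[
\Psi_t:=\tfrac12\bigl[\Phi_t(\p(t))+\Phi_t(-\p(t))\bigr]\quad(1\le t\le T),
\qquad \Psi_{T+1}:=\Phi_{T+1}(\zero).
\]
The averaging in \eqref{eq:rule} gives
$\widehat p(t)=\frac12[\Phi_t(\p(t))-\Phi_t(-\p(t))]$. Therefore
\begin{equation}\label{eq:both}
\Phi_t(\xi\p(t))=\Psi_t+\xi\widehat p(t)\qquad\text{for both }\xi=\pm1 .
\end{equation}
For $0\le t<T$, let $\xi\in\{\pm1\}$ be a sign of
$\widehat p(t+1)-\widehat p(t)$. By \eqref{eq:both} and monotonicity,
\[
\Psi_{t+1}+\widehat\tau(t+1)=\Phi_{t+1}(\xi\p(t+1))-\xi\widehat p(t)
\le\Phi_{t+1}(\xi\p(t)+\bt(t+1))-\xi\widehat p(t).
\]
For $t=0$ the right side is $\Phi_1(\bt(1))$. For $t\ge1$, abbreviate
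$\p=\p(t)$ and $\bl=\bl(t)$. Then \eqref{eq:drift} and \eqref{eq:both} give
\begin{equation}\label{eq:step2}
\Psi_{t+1}+\widehat\tau(t+1)\le\Psi_t+\delta_t+\Phi_t(\xi\p-\bl)-\Phi_t(\xi\p).
\end{equation}
This also holds for $t=T$ with $\xi=0$, because $\Phi_T(\zero)\le\Psi_T$ by
convexity. Finally, Jensen's inequality and \eqref{eq:curv} yield
\begin{align*}
\widehat\ell(t)+\Phi_t(\xi\p-\bl)-\Phi_t(\xi\p)
&\le\frac12\int_{-1}^1\!\int_0^1
\bigl(\nabla\Phi_t(\theta\p)-\nabla\Phi_t(\xi\p-u\bl)\bigr)^\top\bl\,du\,d\theta\\
&\le\frac{\kappa_tL}2\int_{-1}^1\!\int_0^1\bigl(2c|\theta-\xi|+uL\bigr)\,du\,d\theta\\
&\le\kappa_tL\Bigl(2c+\frac L2\Bigr)=\frac12\kappa_t\sigma_t^2 .
\end{align*}
Adding this to \eqref{eq:step2} and summing over $t$ proves \eqref{eq:joint}.
\end{proof}

\subsection{Fixed Share with a Turnover Correction}

Our first application changes Fixed Share in one place. Start from
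$W_j(1)=1/n$ and proceed in two steps.

\emph{Step 1: Turnover correction.} After observing the advice, use
$q_j(t)\propto W_j(t)e^{-\eta\tau_j(t)}$.

\emph{Step 2: Weighting and sharing.} After observing the outcome, set
\[
W_j(t+1):=(1-\alpha)W_j(t)e^{-\eta\tilde\ell_j(t)}
+\frac\alpha n\sum_kW_k(t)e^{-\eta\tilde\ell_k(t)} .
\]
Without the factor $e^{-\eta\tau_j(t)}$ in Step~1, this is the algorithm of
\citet{liu2026}.

\begin{corollary}[Removal of the Additional Turnover Term]\label{cor:fs}
For every $m\ge2$, $\eta>0$, $\alpha\in[0,1)$ and every sequence of rates, the
corrected algorithm satisfies \eqref{eq:LH} without its third term:
\[
\Reg\le\frac{\mathcal C}{\eta}+\frac\eta8\sum_{t=1}^T(L+2c(t))^2
+2\alpha\Bigl(1-\frac1n\Bigr)\sum_{t=1}^Tc(t).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{remark}
This is consistent with the sharpness example of \citet{liu2026}, which
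concerns arbitrary weights. Reweighting by current movement is a known device.
It appears in the lookahead algorithm of \citet{zhang2021}, where the current
loss is also known, and in the optimistic correction terms of \citet{zhao2024}.
The new point is that it absorbs the third term of \eqref{eq:LH} completely.
\end{remark}

\subsection{Parameter Selection and a Horizon-Independent Complexity Term}

For $K\ge1$, the term $\mathcal C$ includes a contribution of order
$K\log(T/K)$. To remove it, we combine Theorem~\ref{thm:joint} with the shifted
entropy of \citet{buchbinder2016}. For $\eta,\gamma>0$, let
\[
\psi(\q):=\frac1\eta\sum_j(q_j+\gamma)\log(q_j+\gamma),\qquad
F(\s):=\max_{\q\in\Delta_n}\bigl[\q^\top\s-\psi(\q)\bigr],
\]
and put $\beta:=\eta^{-1}\log(1+1/\gamma)$. Define scores by $\s(1):=-\bt(1)$
and
\begin{equation}\label{eq:score}
s_j(t+1):=\max\Bigl\{s_j(t)-\ell_j(t),\
\max_i\bigl[s_i(t)-\ell_i(t)\bigr]-\beta-2c(t+1)\Bigr\}-\tau_j(t+1).
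\end{equation}
Apply \eqref{eq:rule} with $\Phi_t(\z):=F(\s(t)+\z)$. The maximizer in $F$ has
the form $q_j=(\chi e^{\eta s_j}-\gamma)_+$, and $\chi$ is found by sorting. In
Case~2 with $c>0$, two evaluations of $F$ determine $\hw(t)$ by
\eqref{eq:both}. Thus a period takes $O(mn+n\log n)$ operations.

\begin{proposition}[Optimized Regret Bound]\label{prop:eff}
Choose
\[
\gamma=\frac1{n\log n},\qquad
\eta=\sqrt{\frac{8(K+1)\log(1+1/\gamma)}{(1+n\gamma)Q_T}} .
\]
Then, in both cases and for all $T$ and $K$,
\[
\Reg\le\sqrt{\tfrac12(K+1)\Lambda_nQ_T}+2\bar cK,
\]
where $\Lambda_n:=(1+1/\log n)\log(1+n\log n)=\log n+\log\log n+O(1)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Asymptotically Exact Minimax Regret}

In this subsection we assume
\begin{equation}\label{eq:M}
1\le L\le L+2\bar c\le M
\end{equation}
for a fixed $M$, so that $1\le\sigma_t\le M$. Since losses and rates can be
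rescaled together, this only requires $\bar c/L$ to be bounded.

We link $V$ and $V^\circ$ through a control problem that has no costs. Let
$X=(X_1,\dots,X_N)$ be independent centered random variables, each taking
finitely many values. Define
\[
\Gamma(X):=\max_{\bv_1,\dots,\bv_N}\
\E\max_{\mathbf j\in\mathcal J_{N,K}}\sum_{r=1}^NX_r\,v_{r,j_r},
\]
where $\bv_r\in\{\pm\frac12\}^n$ is a function of $X_1,\dots,X_{r-1}$. The
first lemma shows that the market can simulate one such problem with total
variance $Q_T$. The second shows that the algorithm can nearly match the value
of any such problem.

\begin{lemma}[Lower Bound]\label{lem:low}
There is a constant $C_0$, depending only on $M$, with the following property.
In both cases, for every partition of $\{1,\dots,T\}$ into consecutive blocks
$I_1,\dots,I_N$, there is an $X$ as above with
\[
\E X_r^2=h_r:=\sum_{t\in I_r}\sigma_t^2,\qquad
\E|X_r|^3\le C_0h_r^{3/2},\qquad V\ge\Gamma(X)-C_0N .
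\]
The bound is obtained with the loss $\ell(\w,\y)=-\w^\top\y$. In Case~2, and in
Case~1 when $6\bar c\le L$, it also holds against algorithms that may hold any
portfolio in $\mathcal W$.
\end{lemma}

\begin{lemma}[Upper Bound]\label{lem:up}
Let $X$ be as above, with variances $h_r\in[1,h]$ that sum to $Q_T$ and with
$\E|X_r|^3\le C_0h_r^{3/2}$. In both cases, for every $\omega>0$,
\[
V\le\Gamma(X)+(K+1)(\omega+2\bar c)+CT\sqrt h/\omega^2,
\]
where $C$ depends only on $n$ and $M$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}. Together with
Proposition~\ref{prop:eff}, they yield our main result.

\begin{theorem}[Cost-Sensitive Minimax Regret]\label{thm:minimax}
Assume \eqref{eq:M}. The following statements hold in both cases.
\begin{enumerate}
\item[(i)] For all $T$ and $K$, with $C$ depending only on $n$ and $M$,
\[
\Bigl|V-\sqrt{Q_T/T}\;V^\circ\Bigr|\le C\,(K+1)^{4/7}\,T^{3/7}.
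\]
\item[(ii)] If $n\to\infty$ and $(K+1)\log n=o(T)$, then
\[
V=(1+o(1))\sqrt{\tfrac12(K+1)\,Q_T\log n},
\]
and the rule of Proposition~\ref{prop:eff} attains this value.
\item[(iii)] Along every sequence of problems with $(K+1)\log n=o(T)$,
\[
V=(1+o(1))\sqrt{Q_T/T}\;V^\circ .
\]
\end{enumerate}
In Case~2, and in Case~1 when $6\bar c\le L$, the same statements hold if the
algorithm may hold any portfolio in $\mathcal W$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{remark}[Static Regret]
Every known cost-free constant now transfers to the cost-sensitive problem. For
example, $V^\circ\sim\sqrt{T/(2\pi)}$ for $n=2$ and $K=0$
\citep{cover1967,gravin2016}. With a constant rate, this gives
$V\sim(L+2c)\sqrt{T/(2\pi)}$ for $m\ge3$ and $V\sim\sqrt{L(L+4c)T/(2\pi)}$ for
$m=2$.
\end{remark}

\section{Comparison of the Bounds}

For a constant rate, each tuned bound has leading term
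$\sqrt{\sigma^2T\mathcal D/2}$, with $\sigma^2$ and $\mathcal D$ as in
Table~\ref{tab}.

\begin{table}[htbp]
\centering
\caption{Leading terms for a constant rate $c$. The last row is
Theorem~\ref{thm:minimax}(ii).}
\label{tab}
\begin{tabular}{lccc}
\toprule
& $\sigma^2$ for $m\ge3$ & $\sigma^2$ for $m=2$ & $\mathcal D$\\
\midrule
\citet{liu2026} & $(L+2c)(L+10c)$ & $(L+2c)(L+10c)$ & $\mathcal C$\\
Corollary~\ref{cor:fs} & $(L+2c)^2$ & $(L+2c)^2$ & $\mathcal C$\\
Proposition~\ref{prop:eff} & $(L+2c)^2$ & $L(L+4c)$ & $(K+1)\Lambda_n$\\
Minimax value & $(L+2c)^2$ & $L(L+4c)$ & $(K+1)\log n$\\
\bottomrule
\end{tabular}
\end{table}

For small $c/L$, costs multiply the tuned bound~\eqref{eq:LH} by about
$1+6c/L$, whereas the minimax factor is about $1+2c/L$. For large $c/L$, the
value of $\sigma$ in \eqref{eq:LH} is too large by a factor of about $\sqrt5$
when $m\ge3$, and about $\sqrt{5c/L}$ when $m=2$. In particular, adding a third
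asset changes the growth of the minimax constant from $\sqrt c$ to $c$.

\section{Concluding Remarks}

To leading order, proportional costs affect the minimax tracking regret of
portfolio aggregation only by changing the range of the loss. We identified the
effective range exactly, and it does not depend on the number of experts or on
the switching budget.

Our lower bounds range over arbitrary advice, which is the generality in which
\eqref{eq:LH} is proved. Mean-variance window experts may admit smaller regret.
We also leave open the exact constant for two assets with time-varying rates,
and for unrestricted portfolios when $m\ge3$ and $6\bar c>L$. Finally, the rule
that is optimal for fixed $n$ uses a dynamic program, which we do not claim to
solve efficiently.

\begin{thebibliography}{99}
\bibitem[Azimzadeh and Bayraktar(2026)]{azimzadeh2026}
P.~Azimzadeh and E.~Bayraktar. Continuum limits of prediction with expert
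advice under switching costs. arXiv:2612.29752, 2026.

\bibitem[Bank et~al.(2017)]{bank2017}
P.~Bank, Y.~Dolinsky, and A.-P. Perkki\"o. The scaling limit of
superreplication prices with small transaction costs in the multivariate case.
\emph{Finance and Stochastics}, 21(2):487--508, 2017.

\bibitem[Blum and Burch(2000)]{blum2000}
A.~Blum and C.~Burch. On-line learning and the metrical task system problem.
\emph{Machine Learning}, 39(1):35--58, 2000.

\bibitem[Buchbinder et~al.(2016)]{buchbinder2016}
N.~Buchbinder, S.~Chen, J.~Naor, and O.~Shamir. Unified algorithms for online
learning and competitive analysis. \emph{Mathematics of Operations Research},
41(2):612--625, 2016.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesa2006}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem[Cover(1967)]{cover1967}
T.~M. Cover. Behavior of sequential predictors of binary sequences. In
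\emph{Transactions of the Fourth Prague Conference on Information Theory},
1967.

\bibitem[Daniely and Mansour(2019)]{daniely2019}
A.~Daniely and Y.~Mansour. Competitive ratio versus regret minimization:
achieving the best of both worlds. In \emph{ALT}, 2019.

\bibitem[Drenska and Kohn(2020)]{drenska2020}
N.~Drenska and R.~V. Kohn. Prediction with expert advice: a PDE perspective.
\emph{Journal of Nonlinear Science}, 30:137--173, 2020.

\bibitem[Gravin et~al.(2016)]{gravin2016}
N.~Gravin, Y.~Peres, and B.~Sivan. Towards optimal algorithms for prediction
with expert advice. In \emph{SODA}, 2016.

\bibitem[Herbster and Warmuth(1998)]{herbster1998}
M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine
Learning}, 32(2):151--178, 1998.

\bibitem[Jacobsen et~al.(2026)]{jacobsen2026}
A.~Jacobsen, E.~Esposito, H.~Qiu, and M.~Zhang. Strongly adaptive online
learning with time-varying movement costs. arXiv:2610.32740, 2026.

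\bibitem[Krylov(1999)]{krylov1999}
N.~V. Krylov. Approximating value functions for controlled degenerate diffusion
processes by using piece-wise constant policies. \emph{Electronic Journal of
Probability}, 4, 1999.

\bibitem[Kusuoka(1995)]{kusuoka1995}
S.~Kusuoka. Limit theorem on option replication cost with transaction costs.
\emph{Annals of Applied Probability}, 5(1):198--221, 1995.

\bibitem[Liu and Hsieh(2026)]{liu2026}
Y.-C. Liu and C.-H. Hsieh. Cost-sensitive online window size selection for
portfolio management. arXiv:2609.29887, 2026.

\bibitem[Zhang et~al.(2021)]{zhang2021}
L.~Zhang, W.~Jiang, S.~Lu, and T.~Yang. Revisiting smoothed online learning.
In \emph{NeurIPS}, 2021.

\bibitem[Zhang et~al.(2022)]{zhang2022}
Z.~Zhang, A.~Cutkosky, and I.~Ch. Paschalidis. Optimal comparator adaptive
online learning with switching cost. In \emph{NeurIPS}, 2022.

\bibitem[Zhao et~al.(2024)]{zhao2024}
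P.~Zhao, Y.-J. Zhang, L.~Zhang, and Z.-H. Zhou. Adaptivity and
non-stationarity: problem-dependent dynamic regret for online convex
optimization. \emph{Journal of Machine Learning Research}, 25, 2024.
\end{thebibliography}

\appendix
\section{Technical Proofs}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:fs}]
Take $\Phi_t(\z):=\eta^{-1}\log\sum_jW_j(t)e^{\eta(z_j-\tau_j(t))}$. Then
$\q(t)=\nabla\Phi_t(\zero)$ and $\Phi_1(\bt(1))=0$.

Consider the Markov chain on $\mathcal N$ that starts uniformly and, at each
step, is redrawn uniformly with probability $\alpha$. By Step~2,
$\sum_jW_j(T+1)$ is the expectation of $\exp(-\eta\sum_t\tilde\ell_{j_t}(t))$
under this chain. A path with $k\le K$ switches has probability
\[
\frac1n\Bigl(\frac\alpha n\Bigr)^k\Bigl(1-\alpha+\frac\alpha n\Bigr)^{T-1-k}
\ge\frac1n\Bigl(\frac\alpha n\Bigr)^K(1-\alpha)^{T-1-K}=e^{-\mathcal C}.
\]
Hence $B_T\le\mathcal C/\eta$.

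Next, let $J\sim\q(t)$, and let $J'$ be obtained from $J$ by one step of the
chain. For $\|\z\|_\infty\le c(t+1)$, Step~2 and Hoeffding's lemma give
\begin{align*}
\Phi_{t+1}(\z+\bt(t+1))-\Phi_t(\zero)
&=\frac1\eta\log\E\,e^{\eta(z_{J'}-\ell_J(t))}\\
&\le\E\bigl[z_{J'}-\ell_J(t)\bigr]+\frac\eta8(L+2c(t+1))^2 .
\end{align*}
Since $\Pr(J'\ne J)=\alpha(1-1/n)$, it follows that
\[
G_t\le\frac\eta8(L+2c(t+1))^2+2\alpha\Bigl(1-\frac1n\Bigr)c(t+1).
\]
Apply the second bound of Theorem~\ref{thm:joint} and use $c(T+1)=0\le c(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eff}]
We bound $\kappa_t$, $\delta_t$ and $B_T$ in turn.

By the Cauchy--Schwarz inequality,
$\sum_jv_j^2/(q_j+\gamma)\ge\|\bv\|_1^2/(1+n\gamma)$ on $\Delta_n$. Thus $\psi$
is strongly convex, and $F$ is a potential whose gradient is the maximizer. For
$\q=\nabla F(\s)$ and $\q'=\nabla F(\s')$, the optimality conditions give
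\[
\frac{\|\q-\q'\|_1^2}{\eta(1+n\gamma)}\le(\q-\q')^\top(\s-\s').
\]
The entries of $\q-\q'$ sum to zero, so
$(\q-\q')^\top\bv\le\frac12\|\q-\q'\|_1\osc(\bv)$ for every $\bv$. Using this
twice proves \eqref{eq:curv} with $\kappa_t=\eta(1+n\gamma)/4$.

If $\q=\nabla F(\s)$ and $q_j>0$, optimality implies for every $i$ that
\begin{equation}\label{eq:support}
s_i-s_j\le\frac1\eta\log\frac{q_i+\gamma}{q_j+\gamma}<\beta .
\end{equation}
Let $\|\z\|_\infty\le c(t+1)$. The vectors $\s(t+1)+\bt(t+1)+\z$ and
$\s(t)-\bl(t)+\z$ differ only in the coordinates raised by \eqref{eq:score}. In
the first vector, each raised coordinate lies at least $\beta$ below the
largest one. By \eqref{eq:support}, its maximizer puts no mass on these
coordinates, and so attains the same value on the second vector. Hence
\eqref{eq:drift} holds with $\delta_t=0$.

Following an optimal comparator through \eqref{eq:score} gives
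$\max_js_j(T+1)\ge-\ell^*-K(\beta+2\bar c)$. Also
$F(\s)\ge\max_js_j-\max\psi$ and $\Phi_1(\bt(1))=F(\zero)=-\min\psi$. Since
$\osc(\nabla\psi)\le\beta$ on $\Delta_n$, we have $\max\psi-\min\psi\le\beta$.
Therefore $B_T\le(K+1)\beta+2\bar cK$, and Theorem~\ref{thm:joint} yields
\[
\Reg\le\frac{(K+1)\log(1+1/\gamma)}\eta+\frac{\eta(1+n\gamma)}8Q_T+2\bar cK .
\]
Substituting $\eta$ and $\gamma$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Let $\ell(\w,\y)=-\w^\top\y$ and $\mathcal Y=[-b,-a]^m$. We build a random
market that does not depend on the algorithm, so it suffices to bound the
expected regret from below.

There are two \emph{tracks}, labeled $+$ and $-$, which occupy distinct assets
$A^+(t)$ and $A^-(t)$. A random sign $\epsilon_t$ selects the winning track.
Asset $A^{\epsilon_t}(t)$ has loss $a$, and every other asset has loss $b$. The
variable $X_r$ will be a function of the signs in $I_r$. Let $(\bv_r)$ attain
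$\Gamma(X)$. Throughout $I_r$, expert $j$ holds only the asset of the track
labeled by the sign of $v_{r,j}$.

\emph{Case 1.} The signs are independent and uniform. The tracks use assets
$1,2,3$, and after each period the losing track moves to the vacant one. For
the track with label $v=\pm\frac12$, the loss at $t$ plus the turnover cost at
$t+1$ equals
\[
a+\sigma_t/2-\sigma_t\epsilon_tv .
\]
Put $X_r:=\sum_{t\in I_r}\sigma_t\epsilon_t$. Its variance is $h_r$, and the
third-moment bound follows from $\E X_r^4\le3h_r^2$. An expert pays at most
$2\bar c$ in the first period of a block. Restricting the comparator to switch
between blocks, we obtain
\begin{equation}\label{eq:comp}
\E\ell^*\le\sum_{t=1}^T(a+\sigma_t/2)-\Gamma(X)+2\bar cN .
\end{equation}

Now consider any algorithm, and let $f_t$ be the weight of $\hw(t)$ outside
$\{A^+(t),A^-(t)\}$. Since $\epsilon_t$ is independent of the past,
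$\E\widehat\ell(t)=a+\frac L2(1+\E f_t)$. For $t<T$, the losing asset
$i=A^{-\epsilon_t}(t)$ is vacant at time $t+1$. Hence
\[
\E\widehat\tau(t+1)\ge2c(t+1)\,\E\bigl[\widehat w_i(t)-\widehat w_i(t+1)\bigr]
\ge c(t+1)\bigl(1-\E f_t-2\E f_{t+1}\bigr).
\]
The expected total cost is therefore at least
\[
\sum_{t=1}^T(a+\sigma_t/2)+\Bigl(\frac L2-3\bar c\Bigr)\sum_{t=1}^T\E f_t .
\]
The last term vanishes for mixtures of the advice. It is nonnegative for all
portfolios when $6\bar c\le L$. Subtracting \eqref{eq:comp} proves the claim.

\emph{Case 2.} The tracks stay at $A^+=1$ and $A^-=2$. In the spirit of
\citet{kusuoka1995}, we make the signs as persistent as the cost allows. They
are independent across blocks. On a block $I_r=\{t_0,\dots,t_1\}$, they form a
Markov chain with $\epsilon_{t_0}$ uniform and
\[
\E[\epsilon_t\mid\epsilon_{t-1}]=\lambda\epsilon_{t-1},\qquad
\lambda:=\frac{2c}{L+2c}.
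\]
Thus $D_{t_0}:=(L+2c)\epsilon_{t_0}$ and
$D_t:=(L+2c)\epsilon_t-2c\epsilon_{t-1}$ for $t>t_0$ are bounded martingale
differences.

For any algorithm, put
$x_t:=(\widehat w_1(t)-\widehat w_2(t))/2\in[-\frac12,\frac12]$. Then
$\widehat\ell(t)=a+L/2-L\epsilon_tx_t$ and $\widehat\tau(t)=2c|x_t-x_{t-1}|$.
Summation by parts gives
\[
\sum_{t\in I_r}L\epsilon_tx_t=\sum_{t\in I_r}D_tx_t
+2c\sum_{t=t_0+1}^{t_1}\epsilon_{t-1}(x_t-x_{t-1})-2c\,\epsilon_{t_1}x_{t_1}.
\]
On the right, the first term has mean zero, the second is at most the turnover
cost in the block, and the third is at most $c$. So the expected cost of the
algorithm on $I_r$ is at least $|I_r|(a+L/2)-c$.

Put $Y_r:=L\sum_{t\in I_r}\epsilon_t$. The cost of expert $j$ on $I_r$ is at
most $|I_r|(a+L/2)-Y_rv_{r,j}+2c$. Moreover,
\[
L^2|I_r|\le\E Y_r^2=L^2\sum_{s,t\in I_r}\lambda^{|s-t|}
=h_r-4c(L+2c)\bigl(1-\lambda^{|I_r|}\bigr).
\]
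Define $X_r:=Y_r\sqrt{h_r/\E Y_r^2}$. The scaling factor lies in $[1,M]$, and
\[
\E|X_r-Y_r|\le\sqrt{h_r}-\sqrt{\E Y_r^2}\le\sqrt{4c(L+2c)}\le2M .
\]
Since $Y_r=\sum_{t\in I_r}D_t-2c\epsilon_{t_1}$, the Azuma--Hoeffding
inequality gives $\E|X_r|^3\le C_0h_r^{3/2}$ for a suitable $C_0=C_0(M)$. The
expected regret is at least $\Gamma(X)-(3c+M)N$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:up}]
We smooth the value function of the problem defining $\Gamma(X)$ and use it as
a potential. Mollifying a value function is the method of \citet{krylov1999}.
Here it must be arranged so that it respects the comparator's switches. Below,
$C$ denotes constants that depend only on $n$ and $M$, and
$\nu:=\sqrt h/\omega^2$.

\emph{Step 1: Dynamic programming.} A state is an array $S=(S_{k,j})$ with
$0\le k\le K$ and $j\in\mathcal N$. For $\z\in\R^n$, the array $S+\z$ has
entries $S_{k,j}+z_j$. Define
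\[
(\Pi S)_{k,j}:=\max\Bigl\{S_{k,j},\ \max_{k'<k,\ i\in\mathcal N}S_{k',i}\Bigr\}.
\]
The map $\Pi$ is nondecreasing, entrywise convex and idempotent. It commutes
with adding constants, and $\Pi S\ge S$. Starting from $S=0$, the updates
$S\mapsto\Pi S+\z$ keep in entry $(k,j)$ the best total gain of a sequence that
ends at $j$ and switches at most $k$ times. Put
\[
u_N(S):=\max_{k,j}S_{k,j},\qquad
u_{r-1}(S):=\max_{\bv\in\{\pm1/2\}^n}\E\,u_r(\Pi S+X_r\bv).
\]
Then $u_0(0)=\Gamma(X)$. By induction, each $u_r$ is convex, nondecreasing, and
commutes with adding constants. It is therefore $1$-Lipschitz in the maximum
norm. Also $u_r\circ\Pi=u_r$. Consequently, for all $\bv\in\{\pm\frac12\}^n$,
\begin{equation}\label{eq:dp}
u_{r-1}(S)\ge\E\,u_r(S+X_r\bv),\qquad |u_{r-1}(S)-u_r(S)|\le\sqrt{h_r}.
\end{equation}

\emph{Step 2: Smoothing.} Let $\mathbf Z$ have a fixed smooth density supported
in $[0,1]^n$. Define
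\[
P_{k,j}:=-k(\omega+2\bar c),\qquad U_r(S):=\E\,u_r(S+P+\omega\mathbf Z).
\]
We claim that
\begin{equation}\label{eq:inv}
U_r(\Pi S+\z)=U_r(S+\z)\qquad\text{whenever }\|\z\|_\infty\le\bar c .
\end{equation}
Indeed, the array $P':=P+\z+\omega\mathbf Z$ satisfies $P'_{k,j}\le P'_{k',i}$
for all $k'<k$ and all $i,j$. Hence
\[
S+P'\le\Pi S+P'\le\Pi(S+P').
\]
The function $u_r$ takes the same value at the two outer arrays, which proves
\eqref{eq:inv}.

Each map $\z\mapsto U_r(S+\z)$ is a smooth potential. Write $H_r(S)$ for its
Hessian at $\z=\zero$. It is positive semidefinite and $H_r(S)\mathbf 1=\zero$.
On differentiating the density, a derivative of order $k$ contributes a factor
$C\omega^{-k}$. Since $u_r$ varies by at most $\omega$ on the support of
$\omega\mathbf Z$, all third derivatives of $\z\mapsto U_r(S+\z)$ are bounded
by $C/\omega^2$. Likewise, the second part of \eqref{eq:dp} gives
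\begin{equation}\label{eq:hess}
\|H_{r-1}(S)-H_r(S)\|_*\le C\sqrt{h_r}/\omega^2,
\qquad\text{where }\ \|H\|_*:=\max_{\bv\in\{\pm1/2\}^n}|\bv^\top H\bv| .
\end{equation}
The first part of \eqref{eq:dp} passes to $U_r$ by averaging. Taylor's formula,
with $\E X_r=0$ and $\E|X_r|^3\le C_0h_r\sqrt h$, then yields
\begin{equation}\label{eq:decay}
U_{r-1}(S)-U_r(S)\ge h_r\Bigl(\tfrac12\|H_r(S)\|_*-C\nu\Bigr).
\end{equation}

\emph{Step 3: Interpolation.} For $\theta\in[0,Q_T]$, let $U(\theta,S)$ be
piecewise linear in $\theta$ and equal to $U_r(S)$ at $\theta=h_1+\dots+h_r$.
Let $g(\theta,S)$ be the seminorm $\|\cdot\|_*$ of the Hessian of
$\z\mapsto U(\theta,S+\z)$ at $\zero$. By \eqref{eq:hess} and
\eqref{eq:decay}, away from the knots,
\begin{equation}\label{eq:super}
\partial_\theta U(\theta,S)\le-\tfrac12g(\theta,S)+C\nu .
\end{equation}
Adding a constant to $S$ does not change $g$. So the third-derivative bound,
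\eqref{eq:hess} and $1\le h_r\le h$ imply
\begin{equation}\label{eq:lip}
|g(\theta',S+\z)-g(\theta,S)|\le C\nu\bigl(|\theta'-\theta|+\osc(\z)\bigr).
\end{equation}

\emph{Step 4: The algorithm.} Put $\theta_t:=\sum_{s<t}\sigma_s^2$ and define
\[
S(1):=0-\bt(1),\qquad S(t+1):=\Pi\bigl(S(t)-\bl(t)\bigr)-\bt(t+1).
\]
Use the rule~\eqref{eq:rule} with $\Phi_t(\z):=U(\theta_t,S(t)+\z)$, and write
$g_t:=g(\theta_t,S(t))$. For $\|\z\|_\infty\le c(t+1)$, relations
\eqref{eq:inv}, \eqref{eq:super} and \eqref{eq:lip} give
\begin{align*}
\Phi_{t+1}(\z+\bt(t+1))&=U\bigl(\theta_t+\sigma_t^2,\ S(t)-\bl(t)+\z\bigr)\\
&\le\Phi_t(\z-\bl(t))-\tfrac12\sigma_t^2g_t+C\nu .
\end{align*}
Thus \eqref{eq:drift} holds with $\delta_t=-\frac12\sigma_t^2g_t+C\nu$.

Let $H$ be positive semidefinite with $H\mathbf 1=\zero$. Its quadratic form is
maximized over a cube at a vertex, so $\bv^\top H\bv\le\|H\|_*\osc(\bv)^2$ for
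all $\bv$. By the Cauchy--Schwarz inequality,
$\bv^\top H\bv'\le\|H\|_*\osc(\bv)\osc(\bv')$. Integrating the Hessian of
$\Phi_t$ along a segment and using \eqref{eq:lip} proves \eqref{eq:curv} with
$\kappa_t=g_t+C\nu$. Hence $\delta_t+\frac12\kappa_t\sigma_t^2\le C\nu$.

Finally, $\Phi_1(\bt(1))=U_0(0)\le\Gamma(X)+\omega$. Since $\theta_{T+1}=Q_T$
and the largest entry of $S(T+1)$ is $-\ell^*$, we have
$\Phi_{T+1}(\zero)\ge-\ell^*-K(\omega+2\bar c)$. Therefore
$B_T\le\Gamma(X)+(K+1)(\omega+2\bar c)$, and Theorem~\ref{thm:joint} gives the
lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $\bar\sigma:=\sqrt{Q_T/T}\in[1,M]$. Introduce a \emph{reference problem}
with $\max\{n,3\}$ assets, no costs, and a loss of range $\bar\sigma$. It falls
under Case~1, satisfies \eqref{eq:M}, and has the same $Q_T$ as the given
problem. Its value is $\bar\sigma V^\circ$. Indeed, Jensen's inequality gives
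the upper bound, and experts that hold distinct assets under a linear loss give
the lower bound.

\emph{Part (i).} Put $\rho:=T/(K+1)\ge1$, $l:=\lfloor\rho^{4/7}\rfloor$ and
$\omega:=\rho^{3/7}$. Partition the horizon into blocks with lengths in
$[l,2l)$. Then $N\le2(K+1)\rho^{3/7}$, and in either problem all block
variances lie in $[1,h]$ with $h:=2M^2\rho^{4/7}$.

Let $V'$ and $V''$ be the values of the two problems, in either order. Take the
$X$ supplied by Lemma~\ref{lem:low} for the first problem, and apply
Lemma~\ref{lem:up} with this $X$ to the second. This gives
\[
V''\le V'+C_0N+(K+1)(\omega+M)+CT\sqrt h/\omega^2\le V'+C'(K+1)\rho^{3/7},
\]
with $C'=C'(n,M)$. Since $(K+1)\rho^{3/7}=(K+1)^{4/7}T^{3/7}$, part (i)
follows.

\emph{Part (ii).} The upper bound is Proposition~\ref{prop:eff}, because
$\Lambda_n\sim\log n$ and $K=o(\sqrt{(K+1)T\log n})$. For the lower bound, we
adapt the classical Gaussian-maximum argument \citep[Chapter~3]{cesa2006}.

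Fix integers $n_0\ge2$ and $N_0$, and let $d:=\lfloor\log n/\log n_0\rfloor$
and $N:=(K+1)dN_0$. Then $N=o(\sqrt{(K+1)T\log n})$ and $N=o(T)$. Cut the
horizon when the partial sums of $\sigma_t^2$ first reach each multiple of
$Q_T/N$. This gives $N$ blocks with $|h_r-Q_T/N|\le M^2$. Let $X$ be as in
Lemma~\ref{lem:low}. Group the blocks into $K+1$ consecutive phases, each
consisting of $d$ epochs of $N_0$ blocks.

Label the experts by words in $\{1,\dots,n_0\}^d$, using every word at least
once. Let $\zeta_{r,k}$, for $r\le N$ and $k\le n_0$, be independent uniform
signs that are independent of $X$. If block $r$ lies in the $i$th epoch of its
phase, set $v_{r,j}:=\zeta_{r,k}/2$, where $k$ is the $i$th letter of the label
of $j$. This randomized choice has value at most $\Gamma(X)$. In each phase,
the comparator can follow the word that has the best letter in every epoch.
Hence
\[
\Gamma(X)\ge\frac12\sum_{\text{epochs }\mathcal E}
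\E\max_{k\le n_0}\sum_{r\in\mathcal E}X_r\zeta_{r,k}.
\]
The vectors $(X_r\zeta_{r,k})_{k\le n_0}$ are independent and centered, with
covariance $h_r$ times the identity. The $h_r$ eventually lie within a factor
$2$ of each other, and $\E|X_r|^3\le C_0h_r^{3/2}$.

Let $\mu(n_0)$ be the expected maximum of $n_0$ independent standard normal
variables, and let $\varepsilon>0$. Lyapunov's central limit theorem applies to
the normalized epoch sums, and their bounded second moments give uniform
integrability. So there is an $N_0$, depending only on $n_0$, $M$ and
$\varepsilon$, for which each expectation above is at least
$(1-\varepsilon)\mu(n_0)(\sum_{r\in\mathcal E}h_r)^{1/2}$. Summing over the
$(K+1)d$ epochs and applying Lemma~\ref{lem:low}, we obtain
\[
\liminf\frac{V}{\sqrt{\frac12(K+1)Q_T\log n}}
\ge(1-\varepsilon)\frac{\mu(n_0)}{\sqrt{2\log n_0}} .
\]
The right side tends to $1$ as $\varepsilon\to0$ and $n_0\to\infty$.

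\emph{Part (iii).} Every subsequence has a further subsequence on which $n$ is
constant or tends to infinity. If $n\to\infty$, apply (ii) to both the given
problem and the reference problem.

Suppose that $n$ is constant. In the classical game, split the experts into two
groups with complementary fair-coin losses, and split the horizon into $K+1$
segments of length at least $\lfloor\rho\rfloor$. Every algorithm has expected
loss $T/2$, while the comparator can follow the better group in each segment.
By Khintchine's inequality, $V^\circ$ is at least a positive absolute constant
times $(K+1)\sqrt\rho$. The relative error in (i) is therefore
$O(\rho^{-1/14})$, which tends to zero.

Finally, allowing arbitrary portfolios can only decrease the value. Every lower
bound above uses the given problem only through Lemma~\ref{lem:low}, so the
last assertion of that lemma gives the last assertion of the theorem.
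\end{proof}

\end{document}
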